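# A Sharp Area Inequality for Farthest Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two convex bodies in a normed space of finite dimension $n\ge 2$ form a saturated pair if every boundary point of either body is a farthest point of that body from some point of the other. Every pair of convex bodies extends to a saturated pair on which the original farthest distance functions are unchanged. For saturated pairs, and for every norm, we prove a sharp inequality of Brunn–Minkowski type between the two surface areas, each weighted by the power $1-n$ of the farthest distance to the other body. The cases of equality are characterized for norms of class $C^2_+$. For the Euclidean norm, we deduce a sharp inequality between the representing measures of two farthest distance functions.

*Keywords:* Farthest distance function, oriented distance function, isodiametric inequality, Brunn–Minkowski inequality, representing measure.

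*2020 Mathematics Subject Classification:* 52A40, 52A21, 46B20, 31B05.

## 1. Introduction

Let $\|\cdot\|$ be a norm in $\mathbb R^n$, $n\ge2$, with unit ball $B$ and dual norm $\|\cdot\|_*$, and put $m:=n-1$. The farthest distance function of a nonempty compact set $C$ is
$$F_C(x):=\max_{c\in C}\|x-c\|.$$
Its oriented distance function is $\Delta_C:=d_C-d_{\mathbb R^n\setminus C}$, where $d_C$ is the ordinary distance to $C$.

A *convex body* is a compact convex set $K$ with nonempty interior. Its boundary carries the area element $dS:=\|\nu\|_*\,d\mathcal H^m$, where $\nu$ is the Euclidean outer unit normal. We write $S(K)$ for the total area. For two convex bodies we set
$$a(K,L):=\frac1{S(B)}\int_{\operatorname{bd}K}\frac{dS}{F_L^{\,m}},\qquad J(K,L):=a(K,L)^{1/m}+a(L,K)^{1/m}.$$
Thus $a(K,L)$ is the normalized area of $\operatorname{bd}K$ when the unit of length at each point is the farthest distance from that point to $L$.

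We call the pair $(K,L)$ *saturated* if every boundary point of $K$ is a farthest point of $K$ from some point of $L$, and the same holds with $K$ and $L$ interchanged. Our main result is that, for every norm and every saturated pair,
$$J(K,L)\le1. \tag{1}$$
In particular, if $(K,K)$ is saturated, then
$$\int_{\operatorname{bd}K}\frac{dS}{F_K^{\,n-1}}\le\frac{S(B)}{2^{n-1}}. \tag{2}$$
This is the isodiametric inequality for surface area, with the diameter replaced at each point by the farthest distance from that point. Without saturation, (2) fails already for an equilateral triangle. However, every pair has a saturated extension with the same weights, so (1) also gives a sharp bound on the weighted areas needed to enclose two arbitrary convex bodies (Corollary 3.7).

Martínez-Legaz [8] drew attention to the close resemblance between the dual descriptions of oriented and farthest distance functions. Saturation is a precise relation between the two: it says that, on $K$, the function $\Delta_K$ is the conjugate of $F_K|_L$ for the coupling $\|x-y\|$, and conversely with $K$ and $L$ interchanged (Theorem 2.1). It is a version with variable radii of the polarity studied in [9] and of diametrical completeness [2].

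When $F_K$ is constant on $\operatorname{bd}K$, inequality (2) is classical; see [11] for the Euclidean plane and [12, Chapter 7] for the relevant mixed volume inequalities. The closest earlier work with variable $F_K$ is potential theoretic and Euclidean. Laugesen and Pritsker [7] studied the probability measure $\mu_C$ whose potential is $\log F_C$ or, in higher dimensions, $F_C^{2-n}$. Their conjecture, in its $n$-dimensional form, asserts that $\mu_C(C)\le2^{1-n}$ when $C$ is not a singleton. Gardiner and Netuka [4] proved it in the plane, and Kawohl, Nitsch and Sweers [6] treated special classes of sets in higher dimensions.

For a convex body $K$ with $F_K$ smooth near $\operatorname{bd}K$, the number $S(B)\mu_K(K)$ is the integral in (2) with an extra factor $\langle\nabla F_K,\nu\rangle\le1$. Inequality (1) dispenses with this factor, allows two different bodies, and holds in every norm. The bound on $\mu_C(C)$ follows in Section 5 as a special case of one of its consequences. We have not found (1) or (2) in the literature, even for the Euclidean plane.

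The proof enlarges the two bodies where the farthest distance is least, and then restores saturation. Two ingredients are borrowed. The speed of the enlargement is that of the inverse mean curvature flow, whose interplay with area minimizing hulls is central in [5]. The harmonic mean inequality in Lemma 3.4 is of the kind used to prove Brunn–Minkowski inequalities for capacities, as in [1]. No existence theory for flows is needed.

We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, by $\sigma_C$ the support function of $C$, by $\partial f$ the Fenchel subdifferential, and by $f'(x,d)$ the one-sided directional derivative. Sets converge in the Hausdorff metric. The norm is *of class $C^2_+$* if $\operatorname{bd}B$ is a $C^2$ hypersurface with positive Gauss curvature. In that case $\xi(u):=\nabla\|\cdot\|_*(u)$ is the point of $\operatorname{bd}B$ with outer normal $u$.

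A boundary point of a convex body is *smooth* if it has only one outer unit normal. It is *normal* if, in addition, the possibly multivalued normal map is differentiable there. At a normal point the boundary has a second order expansion, given by a quadratic form $II_K$ on $\nu^\perp$. We will use the following standard facts [12].

**(F1)** Almost every boundary point of a convex body is normal (see also [10, Theorem 13.51]). The map $\nu$ is continuous on the set of smooth points, and the body is the intersection of its supporting halfspaces at these points.

**(F2)** The integral $\int_{\operatorname{bd}K}g(x,\nu(x))\,d\mathcal H^m$ is jointly continuous in the convex body $K$ and the continuous function $g$, the latter under locally uniform convergence.

**(F3)** Put $b(K):=S(B)^{-1}\int_{\operatorname{bd}B}\sigma_K(\nu)\,d\mathcal H^m$. This functional is monotone, $b(K-L)=b(K)+b(L)$, and $b(rB)=r$. The Alexandrov–Fenchel inequalities give
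$$\big(S(K)/S(B)\big)^{1/m}\le b(K),$$
which is an identity for $n=2$. If the norm is of class $C^2_+$, then $b$ is strictly monotone, and for $n\ge3$ equality holds exactly when $K$ is a ball of the norm [12, Section 7.6].

**(F4)** For a norm of class $C^2_+$, an intersection of balls with bounded radii is an intersection of Euclidean balls of one fixed radius. Its support function therefore has a locally Lipschitz gradient off the origin (see [9, Proposition 7]). Every norm is a limit of norms of class $C^2_+$.

Section 2 characterizes and constructs saturated pairs. Section 3 proves (1), Section 4 characterizes equality, and Section 5 treats representing measures.

## 2. Saturated pairs of convex bodies

In this section the norm is arbitrary. We begin with the dual description of saturation.

**Theorem 2.1.** *For convex bodies $K$ and $L$, the following statements are equivalent:*

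(1) *For every $x\in\operatorname{bd}K$ there exists $y\in L$ with $\|x-y\|=F_K(y)$.*

(2) $K=\bigcap_{y\in L}B(y,F_K(y))$.

(3) $\Delta_K(x)=\max_{y\in L}\{\|x-y\|-F_K(y)\}$ *for every $x\in K$.*

*Proof.* Let $M\supseteq K$ be the intersection in (2), and let $e(x)$ be the maximum in (3). For $x\in M$ and $r\ge0$, we have $B(x,r)\subseteq M$ if and only if $r\le-e(x)$. Hence $e=\Delta_M$ on $M$.

(1) ⇒ (2) We have $e=0$ on $\operatorname{bd}K$, so $\operatorname{bd}K\subseteq\operatorname{bd}M$. A segment from an interior point of $K$ to a point of $M\setminus K$ would meet $\operatorname{bd}K$ in the interior of $M$. Thus $M=K$.

(2) ⇒ (3) This is the equality $e=\Delta_M$.

(3) ⇒ (1) The function $\Delta_K$ vanishes on $\operatorname{bd}K$. □

**Theorem 2.2.** *Let $K$ and $L$ be compact sets. Assume that both have nonempty interior, or that the norm is strictly convex and both have at least two points. Then there exists a saturated pair $(K',L')$ with $K\subseteq K'$, $L\subseteq L'$ and*
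$$F_{L'}=F_L\ \text{ on }K',\qquad F_{K'}=F_K\ \text{ on }L'. \tag{3}$$

*Proof.* For $M\subseteq\mathbb R^n$, put
$$\Phi(M):=\bigcap_{y\in M}B(y,F_K(y))\supseteq K,\qquad \Psi(M):=\bigcap_{x\in M}B(x,F_L(x))\supseteq L.$$
Both maps reverse inclusions, so $\Phi\circ\Psi$ preserves them. By Tarski's theorem [13], it has a fixed point $K'$. Set $L':=\Psi(K')$, so that $K'=\Phi(L')$.

The sets $K'$ and $L'$ are compact and convex, and (3) follows from their definitions. They have nonempty interior. Indeed, in the strictly convex case the midpoint $z$ of two points of $K$ satisfies $\|z-y\|<F_K(y)$ on the compact set $L'$, so $z\in\operatorname{int}K'$; the same argument applies to $L'$. By (3) and Theorem 2.1, the pair is saturated. □

We call any such pair a *saturation* of $(K,L)$.

**Remark 2.3.** By statement (1) of Theorem 2.1, a pair of convex bodies which is a limit of saturated pairs is saturated. Hence the saturated pairs that contain a given pair of convex bodies and lie in a given ball form a compact family.

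Every pair of convex bodies with $K-L=rB$ is saturated. For a norm of class $C^2_+$, so is every pair whose support functions are sufficiently $C^2$-close, on the unit sphere, to those of $\alpha B$ and $\beta B$. Indeed, with $r:=\alpha+\beta/2$, the function $r\|\cdot\|_*-\sigma_K$ is then convex. Thus $K\subseteq B(x-r\xi(\nu(x)),r)$ for every $x\in\operatorname{bd}K$, and these centers lie in $L$.

## 3. The area inequality in a finite dimensional normed space

**Theorem 3.1.** *Let $\|\cdot\|$ be any norm in $\mathbb R^n$, $n\ge2$. Every saturated pair $(K,L)$ satisfies*
$$\left(\int_{\operatorname{bd}K}\frac{dS}{F_L^{\,n-1}}\right)^{\frac1{n-1}}+\left(\int_{\operatorname{bd}L}\frac{dS}{F_K^{\,n-1}}\right)^{\frac1{n-1}}\le S(B)^{\frac1{n-1}}.$$
*Equality holds for any two concentric balls.*

The proof rests on four lemmas, in which the norm is of class $C^2_+$ and $(K,L)$ is saturated. Put
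$$t=t(K,L):=\min_{\operatorname{bd}K}F_L,\qquad D=D(K,L):=\max_KF_L=\max_LF_K,\qquad w(u):=\frac{\sigma_{K-L}(u)}{\|u\|_*}.$$
We call $t$ the *level* of the pair.

At a smooth point $x\in\operatorname{bd}K$, write $\xi_x:=\xi(\nu(x))$. At a normal point, let $k_1(x),\dots,k_m(x)$ be the eigenvalues of $II_K$ with respect to the form $II_B$ of $B$ at $\xi_x$, and put $H(x):=\sum_ik_i(x)$. The $k_i(x)$ are also the eigenvalues of the derivative $W_x:\nu^\perp\to\nu^\perp$ of $\xi\circ\nu$. The same notation is used on $\operatorname{bd}L$.

**Lemma 3.2.** *One has $t=\min_{\operatorname{bd}L}F_K$. For every smooth point $x\in\operatorname{bd}K$ there is a largest number $\ell=\ell(x)>0$ such that $y:=x-\ell\xi_x\in L$. It satisfies*
$$F_K(y)=\ell,\qquad t\le\ell\le w(\nu(x))\le F_L(x). \tag{4}$$
*If $x$ is normal, then $k_i(x)\ge1/\ell$ for all $i$.*

*Proof.* Choose $y_0\in L$ with $\|x-y_0\|=F_K(y_0)=:\ell_0$. The ball $B(y_0,\ell_0)$ contains $K$ and has $x$ on its boundary, so $x-y_0=\ell_0\xi_x$. Hence $\ell\ge\ell_0$ exists, $y\in\operatorname{bd}L$, and
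$$K\subseteq B(y_0,\ell_0)\subseteq B(y,\ell).$$
This gives $F_K(y)=\ell$ and the bound on the $k_i$. With $\nu:=\nu(x)$, we also have
$$\ell\|\nu\|_*=\langle x-y,\nu\rangle\le\sigma_{K-L}(\nu)=\max_{y'\in L}\langle x-y',\nu\rangle\le F_L(x)\|\nu\|_*.$$
In particular $F_L(x)\ge\ell\ge\min_{\operatorname{bd}L}F_K$. Smooth points are dense, so $t\ge\min_{\operatorname{bd}L}F_K$. The reverse inequality follows by symmetry. □

The next lemma shows that a body in a saturated pair has the least weighted area among the convex bodies containing it.

**Lemma 3.3.** *Let $K'\supseteq K$ and $L'\supseteq L$ be convex bodies. For a normal point $x\in\operatorname{bd}K$, let $d(x)$ be the largest $r\ge0$ with $x+r\xi_x\in K'$.*

(a) *For every continuous $g\ge0$,*
$$\int_{\operatorname{bd}K'}g\,dS\ge\int_{\operatorname{bd}K}g\big(x+d(x)\xi_x\big)\prod_i\big(1+d(x)k_i(x)\big)\,dS(x).$$

(b) *The function $\psi_x(r):=F_{L'}(x+r\xi_x)^{-m}\prod_i(1+rk_i(x))$ is nondecreasing for $r\ge0$. More precisely, with $z:=x+r\xi_x$, its right logarithmic derivative satisfies*
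$$(\log\psi_x)'(r)\ge\frac m{F_{L'}(z)}\big(1-F_{L'}'(z,\xi_x)\big)\ge0. \tag{5}$$

*Proof.* (a) Let $\pi$ be the nearest point map onto $K$ for the given norm. We first check that it is Lipschitz. The gradient $T$ of $\frac12\|\cdot\|^2$ is Lipschitz and strongly monotone, and $T(z-\pi z)$ is an outer normal of $K$ at $\pi z$. Hence the vectors $q_j:=z_j-\pi z_j$ satisfy
$$\langle Tq_1-Tq_2,\,q_1-q_2\rangle\le\langle Tq_1-Tq_2,\,z_1-z_2\rangle,$$
which bounds $\|q_1-q_2\|$ by a constant times $\|z_1-z_2\|$.

Every $z'\in\operatorname{bd}K'$ can be written as $x'+r'\xi(u')$, where $x'=\pi z'$, $r'=d_K(z')$, and $u'$ is a unit normal of $K$ at $x'$. Let $z=x+r\xi_x$ be a smooth point of $K'$, with normal $\nu'$, such that $x=\pi z$ is a normal point of $K$, with normal $\nu$. Let $\Pi$ be the projection onto $\nu^\perp$ along $\xi_x$. As $z'\to z$ in $\operatorname{bd}K'$,
$$\Pi(z'-z)=\Pi(x'-x)+r'\,\Pi\big(\xi(u')-\xi_x\big)=(I+rW_x)\Pi(x'-x)+o(\|z'-z\|).$$
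Thus the derivative of $\pi|_{\operatorname{bd}K'}$ at $z$ is the restriction of $(I+rW_x)^{-1}\Pi$ to $\nu'^\perp$. Its Jacobian is
$$\frac{|\langle\xi_x,\nu'\rangle|}{\langle\xi_x,\nu\rangle\prod_i(1+rk_i)}\le\frac{\|\nu'\|_*}{\|\nu\|_*\prod_i(1+rk_i)}.$$
Since $\pi(x+d(x)\xi_x)=x$ for every normal point $x$, the area formula [3] gives (a).

(b) With $y$ and $\ell$ as in Lemma 3.2, we have $F_{L'}(z)\ge\|z-y\|=\ell+r$. Therefore
$$\frac{k_i}{1+rk_i}\ge\frac1{\ell+r}\ge\frac1{F_{L'}(z)}.$$
Summing over $i$ gives the first inequality in (5). The second holds because $F_{L'}$ is 1-Lipschitz. □

Consider now the sets where the level is attained:
$$\Gamma_K:=\{x\in\operatorname{bd}K:F_L(x)=t\},\qquad\Gamma_L:=\{y\in\operatorname{bd}L:F_K(y)=t\}.$$
By Lemma 3.2, $H\ge m/t$ at their normal points.

**Lemma 3.4.** *Let $x\in\Gamma_K$ and $y\in\Gamma_L$ be normal points with $\|x-y\|=t$. If $x$ is a density point of $\Gamma_K$ in $\operatorname{bd}K$, then*
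$$\frac m{H(x)}+\frac m{H(y)}\le t.$$

*Proof.* Since $K\subseteq B(y,t)$ and $L\subseteq B(x,t)$, the outer normals at $x$ and $y$ are opposite vectors $\nu$ and $-\nu$, and $x-y=t\xi(\nu)$. Fix $p,q\in\nu^\perp$. By the density assumption, for small $\varepsilon>0$ there are $x_\varepsilon\in\Gamma_K$ and $y_\varepsilon\in\operatorname{bd}L$ of the form
$$x_\varepsilon=x+\varepsilon p_\varepsilon-\tfrac{\varepsilon^2}2\big(II_K(p)+o(1)\big)\nu,\qquad y_\varepsilon=y-\varepsilon q+\tfrac{\varepsilon^2}2\big(II_L(q)+o(1)\big)\nu,$$
where $p_\varepsilon\in\nu^\perp$ tends to $p$. As $F_L(x_\varepsilon)=t$, we have $x_\varepsilon-y_\varepsilon\in tB$. The second order expansion of $\operatorname{bd}(tB)$ at $t\xi(\nu)$ gives
$$II_K(p)+II_L(q)\ge\frac1t\,II_B(p+q).$$
Take $p=\lambda e$ and $q=(1-\lambda)e$, and sum over the vectors $e$ of a basis orthonormal for $II_B$. We obtain
$$\lambda^2H(x)+(1-\lambda)^2H(y)\ge m/t.$$
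The choice $\lambda=H(y)/(H(x)+H(y))$ proves the lemma. □

The main step is that the level can be raised at no first order cost.

**Lemma 3.5.** *Let $\varepsilon>0$. For every sufficiently small $\delta>0$ there is a saturated pair $(K',L')$, with $K\subseteq K'$ and $L\subseteq L'$, such that:*

(a) $t(K',L')\ge t+\delta$;

(b) $F_{L'}\le\max\{F_L,t+\delta\}$ *on $K$, and* $F_{K'}\le\max\{F_K,t+\delta\}$ *on $L$;*

(c) $D(K',L')\le\max\{D,t+\delta\}$;

(d) $a(K',L')\ge a(K,L)-\varepsilon\delta$ *and* $a(L',K')\ge a(L,K)-\varepsilon\delta$.

*Proof.* Fix $\theta\in(0,1)$. By Lusin's theorem, there is a compact, possibly empty, set $E_K\subseteq\Gamma_K$ with the following properties: it consists of normal points that are density points of $\Gamma_K$, the restriction of $H$ to it is continuous, and $\Gamma_K\setminus E_K$ has area less than $\theta$. Choose $E_L\subseteq\Gamma_L$ likewise. On each of these sets define
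$$v:=(1-\theta)\frac m{tH}\in(0,1),$$
and put
$$X:=\{x+\delta v(x)\xi_x:x\in E_K\},\qquad Y:=\{y+\delta v(y)\xi_y:y\in E_L\}.$$
These sets are compact. We have $F_L\le t+\delta$ on $X$ and $F_K\le t+\delta$ on $Y$.

We claim that $X-Y\subseteq(t+\delta)B$ for small $\delta$. The points of $X$ and $Y$ that come from $x$ and $y$ are at distance at most
$$\|x-y\|+\delta\big(v(x)+v(y)\big),$$
and $\|x-y\|\le t$. This settles the case $v(x)+v(y)<1$. The remaining pairs $(x,y)$ form a compact set, on which $\|x-y\|<t$ by Lemma 3.4. Hence $\|x-y\|\le t-c$ there for some $c>0$, and the claim holds for $\delta\le c$.

Let $P:=\{z:F_{L\cup Y}(z)\le t+\delta\}$. By the claim, $X\subseteq P$. Let $(K',L')$ be a saturation of $(K\cup P,L\cup Y)$.

If $F_{L'}(z)<t+\delta$, then $z\in\operatorname{int}P\subseteq\operatorname{int}K'$. This proves (a). All distances between $P$ and $L\cup Y$, and between $K$ and $Y$, are at most $t+\delta$. By (3), this gives (b), and also
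$$F_{L'}\le t+\delta\ \text{ on }X,\qquad F_{K'}\le t+\delta\ \text{ on }Y. \tag{6}$$
Using (3) twice, we get
$$D(K',L')=\max_{K'}F_{L\cup Y}=\max_{L\cup Y}F_{K'}=\max_{L\cup Y}F_{K\cup P},$$
which proves (c).

To prove (d), we start from the inequality
$$S(B)\,a(K',L')\ge\int_{\operatorname{bd}K}\psi_x(d(x))\,dS(x),$$
given by Lemma 3.3(a), and use the monotonicity of $\psi_x$. For $x\in E_K$ we have $d(x)\ge\delta v(x)$, so by (6),
$$\psi_x(d(x))\ge\psi_x(\delta v(x))\ge\frac{1+(1-\theta)m\delta/t}{(t+\delta)^m}\ge F_L(x)^{-m}-\frac{m\delta}{t^{m+1}}\Big(\theta+\frac{m\delta}t\Big).$$
At the other normal points, (b) gives
$$\psi_x(d(x))\ge\psi_x(0)\ge\max\{F_L(x),t+\delta\}^{-m}.$$
The last expression equals $F_L(x)^{-m}$ unless $F_L(x)<t+\delta$, and then it is smaller by at most $m\delta t^{-m-1}$. The sets $\{x\in\operatorname{bd}K\setminus E_K:F_L(x)<t+\delta\}$ decrease to $\Gamma_K\setminus E_K$ as $\delta\downarrow0$, so their area is eventually less than $\theta$. Hence, for small $\delta$,
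$$S(B)\big(a(K,L)-a(K',L')\big)\le\frac{m\delta}{t^{m+1}}\,\theta\,\big(2S(K)+1\big).$$
The same argument applies to $L$. Choosing $\theta$ small enough proves (d). □

**Remark 3.6.** Section 4 needs a weighted form of (d). For a continuous $\varphi\ge0$, put
$$a_\varphi(K,L):=\frac1{S(B)}\int_{\operatorname{bd}K}e^{-\varphi}F_L^{-m}\,dS.$$
Suppose that $\varphi$ vanishes on $\{F_L\le t+\delta\}$ and that $r\mapsto e^{-\varphi(x+r\xi_x)}\psi_x(r)$ is nondecreasing for every normal point $x$. Then $a_\varphi(K',L')\ge a_\varphi(K,L)-\varepsilon\delta$. Indeed, $\varphi$ vanishes on $E_K\cup X$, so the estimates above apply with $g=e^{-\varphi}F_{L'}^{-m}$. The same holds with the two bodies interchanged.

*Proof of Theorem 3.1.* Assume first that the norm is of class $C^2_+$. Let $\mathcal F$ be the family of saturated pairs $(K',L')$ with $K\subseteq K'$, $L\subseteq L'$ and $D(K',L')\le D:=D(K,L)$. It is compact by Remark 2.3, and $J$ and the level are continuous on it.

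Fix $\eta>0$, and let $(K',L')$ maximize $J+\eta t$ over $\mathcal F$. Suppose that $t(K',L')<D$. For small $\delta$, Lemma 3.5 yields a pair in $\mathcal F$ whose level is larger by at least $\delta$. The value of $J$ drops by at most $C\varepsilon\delta$, where $C$ depends only on $m$ and on the positive numbers $a(K',L')$ and $a(L',K')$. For $\varepsilon<\eta/C$, this contradicts maximality.

Thus $t(K',L')=D$. Consequently $F_{L'}=D$ on $\operatorname{bd}K'$, $F_{K'}=D$ on $\operatorname{bd}L'$, and $K'-L'\subseteq DB$. By (F3),
$$J(K',L')=\frac1D\left[\Big(\frac{S(K')}{S(B)}\Big)^{1/m}+\Big(\frac{S(L')}{S(B)}\Big)^{1/m}\right]\le\frac{b(K'-L')}D\le1. \tag{7}$$
Hence $J(K,L)\le1+\eta D$, and we let $\eta\to0$.

For an arbitrary norm, choose norms $\|\cdot\|_j$ of class $C^2_+$ converging to it. Let $(K_j,L_j)$ be a saturation of $(K,L)$ for $\|\cdot\|_j$. By (3), $\|x-y\|_j\le\max_{c\in K}\|c-y\|_j$ for all $x\in K_j$ and $y\in L$. So the sequence $(K_j)$ is bounded, and each of its cluster points lies between $K$ and $\bigcap_{y\in L}B(y,F_K(y))=K$. Therefore $K_j\to K$, and likewise $L_j\to L$. The inequality passes to the limit by (F2).

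Finally, $a(\alpha B,\beta B)=(\alpha/(\alpha+\beta))^m$, so concentric balls give equality. □

**Corollary 3.7.** *Let $\|\cdot\|$ be any norm in $\mathbb R^n$, $n\ge2$. Any two convex bodies $K$ and $L$ are contained, respectively, in convex bodies $K'$ and $L'$ such that*
$$a(K',L)^{1/m}+a(L',K)^{1/m}\le1.$$
*In particular, every convex body $K$ is contained in a convex body $A$ with*
$$\int_{\operatorname{bd}A}F_K^{\,1-n}\,dS\le2^{1-n}S(B).$$

*Proof.* Apply Theorem 3.1 to a saturation and use (3). If $L=K$, take for $A$ the one of $K'$ and $L'$ with the smaller integral. □

**Remark 3.8.** Saturation cannot be omitted from Theorem 3.1. In the Euclidean plane, (2) reads $\int_{\operatorname{bd}K}ds/F_K\le\pi$, whereas an equilateral triangle gives
$$3\int_{-1/2}^{1/2}\frac{ds}{\sqrt{3/4+s^2}}=3\log3>\pi.$$
For this triangle one can take $A$ in Corollary 3.7 to be the Reuleaux triangle with the same vertices, which gives exactly $\pi$.

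## 4. The case of equality for norms of class $C^2_+$

Throughout this section the norm is of class $C^2_+$. A saturated pair with $J=1$ will be called *extremal*.

**Theorem 4.1.** *Let $\|\cdot\|$ be a norm of class $C^2_+$ in $\mathbb R^n$, $n\ge2$. For a saturated pair $(K,L)$, the following statements are equivalent:*

(1) $J(K,L)=1$.

(2) *Either $n=2$ and $K-L$ is a ball centered at the origin, or $n\ge3$ and $K$ and $L$ are concentric balls.*

The task is to show that $F_L$ is constant on $\operatorname{bd}K$ for an extremal pair. By Rademacher's theorem, almost every point of $\operatorname{bd}K$ is a smooth point at which $F_L|_{\operatorname{bd}K}$ is differentiable. We call such a point *critical* if this differential vanishes, and *noncritical* otherwise. The same terms are used for $F_K$ on $\operatorname{bd}L$.

**Lemma 4.2.** *Let $(K,L)$ be saturated, and let $x$ be a smooth point of $\operatorname{bd}K$, with normal $\nu$, at which $F_L|_{\operatorname{bd}K}$ is differentiable.*

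(a) *If $L'$ is compact, $F_{L'}=F_L$ on $K$ near $x$, and $\nu/\|\nu\|_*\in\partial F_{L'}(x)$, then $x$ is critical.*

(b) *The point $x$ is critical if and only if $\ell(x)=F_L(x)$.*

*Proof.* (a) For $z\in\operatorname{bd}K$ near $x$, the subgradient inequality gives $F_L(z)\ge F_L(x)+o(\|z-x\|)$. So the differential vanishes.

(b) If $\ell(x)=F_L(x)$, then $x-\ell(x)\xi_x$ is a farthest point of $L$ from $x$. Hence $\nu/\|\nu\|_*\in\partial F_L(x)$, and (a) applies.

Conversely, let $x$ be critical and let $y\in L$ be farthest from $x$. The function $\|\cdot-y\|$ touches $F_L$ from below at $x$, so its differential vanishes on $\nu^\perp$. Thus $x-y=\pm F_L(x)\xi_x$. The plus sign gives $\ell(x)\ge F_L(x)$. The minus sign gives $-\nu/\|\nu\|_*\in\partial F_L(x)$, so $x$ minimizes $F_L$ on $K$ and $F_L(x)=t\le\ell(x)$. In both cases, (4) completes the proof. □

We next show that the level of an extremal pair can be raised without moving the parts of the boundaries that lie above the new level.

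**Lemma 4.3.** *Let $(K,L)$ be extremal and let $s>t(K,L)$. There is an extremal pair $(K',L')$ of level at least $s$, with $K\subseteq K'$ and $L\subseteq L'$, such that:*

(a) $F_{L'}\le\max\{F_L,s\}$ *on $K$, and* $F_{K'}\le\max\{F_K,s\}$ *on $L$;*

(b) *$K'$ coincides with $K$ near every point of $\operatorname{bd}K$ where $F_L>s$, and $L'$ coincides with $L$ near every point of $\operatorname{bd}L$ where $F_K>s$.*

*Proof.* Let $\mathcal C$ be the family of saturated pairs that contain $(K,L)$ and satisfy (a). It is compact. For its members, $F_{L'}=F_L$ on $K\cap\{F_L>s\}$.

*Step 1: a uniform gain near noncritical points.* Let $x\in\operatorname{bd}K$ be noncritical, with normal $\nu$ and $F_L(x)>s$. We claim that there are $\kappa>0$ and a closed ball $O\subseteq\{F_L>s\}$ centered at $x$ such that
$$F_{L'}'(z,\xi(u))\le1-\kappa \tag{8}$$
whenever $(K',L')\in\mathcal C$, $z\in O$, and $u$ is a Euclidean unit vector with $\langle z,u\rangle\ge\sigma_K(u)$.

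Otherwise, there are pairs $(K_j,L_j)\to(K',L')$ in $\mathcal C$, points $z_j\to x$, unit vectors $u_j$ with $\langle z_j,u_j\rangle\ge\sigma_K(u_j)$, and subgradients $g_j\in\partial F_{L_j}(z_j)$ with $\langle\xi(u_j),g_j\rangle\to1$. Since $x$ is smooth, $u_j\to\nu$. A cluster point $g$ of $(g_j)$ lies in $\partial F_{L'}(x)$ and satisfies $\|g\|_*\le1=\langle\xi(\nu),g\rangle$. Hence $g=\nu/\|\nu\|_*$, contrary to Lemma 4.2(a).

*Step 2: fixing finitely many noncritical points.* Take finitely many noncritical points $x_i\in\operatorname{bd}K$ with $F_L(x_i)>s$, and finitely many noncritical points $y_j\in\operatorname{bd}L$ with $F_K(y_j)>s$. We will find an extremal pair in $\mathcal C$, of level at least $s$, with all $x_i\in\operatorname{bd}K'$ and all $y_j\in\operatorname{bd}L'$.

Let $O_i$ be the balls given by Step 1, with a common $\kappa$. Let $R$ be an upper bound for the functions $F_{L'}$ on $\bigcup_iO_i$, uniformly over $\mathcal C$. Choose $p_i\in(\operatorname{int}O_i)\setminus K$. Choose also a function $\varphi\ge0$ which is supported in $\bigcup_iO_i\setminus K$, is positive at every $p_i$, and has Lipschitz constant at most $m\kappa/R$. Starting from the $y_j$, choose points $q_j$ and a function $\chi$ in the same way. Put
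$$\tilde J(K',L'):=a_\varphi(K',L')^{1/m}+a_\chi(L',K')^{1/m}.$$
Then $\tilde J\le J\le1$ on $\mathcal C$, and $\tilde J(K,L)=1$.

Let $\mathcal C_0$ be the compact family of pairs in $\mathcal C$ with $p_i\notin\operatorname{int}K'$ and $q_j\notin\operatorname{int}L'$ for all $i,j$. If some $p_i\in\operatorname{bd}K'$ or some $q_j\in\operatorname{bd}L'$, then $\tilde J(K',L')<1$. By compactness, there is $c>0$ such that $\tilde J\le1-c$ for all such pairs.

Let $(K',L')$ maximize $\tilde J+\eta t$ over $\mathcal C_0$. Comparison with $(K,L)$ gives $\tilde J(K',L')\ge1-\eta\max_{\mathcal C}t$. For small $\eta>0$, it follows that $p_i\notin K'$ and $q_j\notin L'$ for all $i,j$.

Suppose that $t':=t(K',L')<s$. Apply Lemma 3.5 to $(K',L')$, with $\delta<s-t'$, and call the new pair $(K'',L'')$. It belongs to $\mathcal C$ by Lemma 3.5(b).

It also belongs to $\mathcal C_0$ if $\delta$ is small. Indeed, (F1) and Lemma 3.2 provide, for each $i$, a point $y\in L'$ with $\|p_i-y\|>F_{K'}(y)\ge t'$. Then $K''\subseteq B(y,F_{K'}(y)+\delta)$, and this ball omits $p_i$ for small $\delta$. The points $q_j$ are treated likewise.

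We now check the hypotheses of Remark 3.6. The function $\varphi$ vanishes on $\{F_{L'}\le t'+\delta\}$, since this set is contained in $\{F_L\le s\}$. If $x'$ is a normal point of $K'$ with normal $u$, every point $z=x'+r\xi(u)$ with $r\ge0$ satisfies $\langle z,u\rangle\ge\sigma_K(u)$. So (5) and (8), applied to $F_{L''}$, give $(\log\psi_{x'})'(r)\ge m\kappa/R$ whenever $z$ is in the support of $\varphi$. Therefore $e^{-\varphi}\psi_{x'}$ is nondecreasing along the ray. The same holds for $\chi$.

By Remark 3.6, passing to $(K'',L'')$ lowers $\tilde J$ by at most a constant times $\varepsilon\delta$, while the level rises by at least $\delta$. For small $\varepsilon$, this contradicts maximality. Hence $t(K',L')\ge s$.

Letting $\eta\to0$ along a subsequence, we obtain an extremal pair in $\mathcal C_0$ of level at least $s$. We then let $p_i\to x_i$ and $q_j\to y_j$. By the compactness of $\mathcal C$, this gives the pair announced at the start of this step.

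*Step 3: conclusion.* The extremal pairs in $\mathcal C$ of level at least $s$ form a compact family. By Step 2 and the finite intersection property, one of them, $(K',L')$, retains on its respective boundaries all the noncritical points of $\operatorname{bd}K\cap\{F_L>s\}$ and of $\operatorname{bd}L\cap\{F_K>s\}$.

If $x$ is critical and $F_L(x)>s$, then $\ell(x)>s$ by Lemma 4.2(b). By (a) and (4), $K'\subseteq B(x-\ell(x)\xi_x,\ell(x))$, so again $x\in\operatorname{bd}K'$.

By density, the relatively open subset $\operatorname{bd}K\cap\{F_L>s\}$ of $\operatorname{bd}K$ lies in $\operatorname{bd}K'$. Comparing the radial functions of $K$ and $K'$ about an interior point of $K$ gives (b) for $K$. The proof for $L$ is the same. □

**Lemma 4.4.** *Let $(K,L)$ be extremal. Let $x\in\operatorname{bd}K$ be smooth, with normal $\nu$, and let $y$ be the point of $L$ with outer normal $-\nu$. Then $x-y=w(\nu)\xi(\nu)$ and $F_K(y)=w(\nu)$.*

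*Proof.* The point $y$ is unique by (F4), and
$$t\le w(\nu)=\frac{\langle x-y,\nu\rangle}{\|\nu\|_*}\le\|x-y\|.$$
Suppose that $w(\nu)<s<\|x-y\|$ for some $s$. Then $F_L(x)>s$ and $F_K(y)>s$. The bodies $K'$ and $L'$ of Lemma 4.3 therefore coincide with $K$ near $x$ and with $L$ near $y$, respectively. Hence $x$ is a smooth point of $K'$, and $\sigma_{K'-L'}(\nu)=\sigma_{K-L}(\nu)$. Applying (4) to $(K',L')$ gives $s\le w(\nu)$, a contradiction.

Thus $\|x-y\|=w(\nu)$, which forces $x-y=w(\nu)\xi(\nu)$. By (4), $\ell(x)=w(\nu)=F_K(y)$. □

*Proof of Theorem 4.1.* (2) ⇒ (1) In both cases $K-L=DB$, so $w\equiv D$, and $t=D$ by (4). By (F3), equality holds throughout (7) for the pair $(K,L)$.

(1) ⇒ (2) Suppose that the noncritical points of $\operatorname{bd}K$ have positive area. By Lemma 4.2(b), there are a rational number $s$ and a set $N$ of noncritical points, of positive area, on which $\ell<s<F_L$. Let $(K',L')$ be given by Lemma 4.3. Put $h:=\|\cdot\|_*$ and $\omega:=\sigma_{K'-L'}/h$.

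Every $x\in N$ is a smooth point of $K'$. At $\nu=\nu(x)$, inequality (4) and Lemma 4.4, both applied to $(K',L')$, give
$$\omega(\nu)\ge s,\qquad\nabla\sigma_{K'-L'}(\nu)=\omega(\nu)\nabla h(\nu).$$
The second relation says that $\nabla\omega(\nu)=0$.

The set $\nu(N)$ is not null in the sphere, because the Lipschitz map $\nabla\sigma_K$ carries it onto $N$. By (F4), the map $\nabla\omega$ is locally Lipschitz, so its derivative vanishes almost everywhere on its zero set. We can therefore choose $x\in N$ such that, at $\nu=\nu(x)$, the functions $\sigma_{K'}$ and $\sigma_{-L'}$ are twice differentiable and $\nabla^2\omega(\nu)=0$. Then
$$\nabla^2\sigma_{K'}(\nu)+\nabla^2\sigma_{-L'}(\nu)=\omega(\nu)\nabla^2h(\nu).$$
Near $\nu$ we have $\sigma_{K'}=\sigma_K$, and $K$ lies in a ball of radius $\ell(x)$ that touches it at $x$. Hence $\nabla^2\sigma_{K'}(\nu)\le\ell(x)\nabla^2h(\nu)$, and so
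$$\nabla^2\sigma_{-L'}(\nu)\ge\big(s-\ell(x)\big)\nabla^2h(\nu).$$
The right hand side is positive definite on $\nu^\perp$. Thus $\sigma_{-L'}$ is not affine on any segment that starts at $\nu$ and is not parallel to $\nu$. It follows that the point $y\in L'$ with outer normal $-\nu$ is a smooth point of $L'$.

Apply Lemma 4.4 to the pair $(L',K')$ at $y$. It gives $x-y=\omega(\nu)\xi(\nu)$ and $F_{L'}(x)=\omega(\nu)$. So $y$ is a farthest point of $L'$ from $x$, and $\nu/\|\nu\|_*\in\partial F_{L'}(x)$. Since $F_{L'}=F_L$ on $K$ near $x$, Lemma 4.2(a) shows that $x$ is critical. This contradicts $x\in N$.

Hence the Lipschitz function $F_L|_{\operatorname{bd}K}$ has zero differential almost everywhere, and so it is constant. Its value is $D$, since a convex function attains its maximum over $K$ on the boundary. Thus $t=D$, and (7) applies to $(K,L)$, with equality throughout. By (F3), $K-L=DB$. For $n\ge3$, moreover, $K$ and $L$ are balls, and they are concentric because $K-L$ is centered at the origin. □

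**Corollary 4.5.** *Let the norm be of class $C^2_+$, and let $(K,K)$ be saturated. Equality holds in* (2) *if and only if $K$ has constant width, when $n=2$, or $K$ is a ball, when $n\ge3$.*

We do not determine the cases of equality for norms that are not of class $C^2_+$.

## 5. The representing measure of a Euclidean farthest distance function

In this section the norm is Euclidean. Let $C$ be a compact set with at least two points. Then $F_C$ is positive and 1-Lipschitz. The function $\log F_C$ is subharmonic if $n=2$, and $F_C^{2-n}$ is superharmonic if $n\ge3$. Therefore the distribution
$$\mu_C:=\frac1{S(B)}\operatorname{div}\big(F_C^{-m}\nabla F_C\big)$$
is a nonnegative measure. It is the representing measure studied in [4, 6, 7].

**Theorem 5.1.** *Let $K$ and $L$ be compact subsets of Euclidean $\mathbb R^n$, $n\ge2$, each with at least two points. Then*
$$\mu_L(K)^{\frac1{n-1}}+\mu_K(L)^{\frac1{n-1}}\le1.$$
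*For $n\ge3$, equality holds if and only if $K$ and $L$ are concentric balls.*

*Proof.* Let $(K',L')$ be a saturation of $(K,L)$. Testing $\mu_L$ against the Lipschitz function $\max\{0,1-d_{K'}/r\}$ gives
$$S(B)\,\mu_L(K')\le\frac1r\int_{(K'+rB)\setminus K'}F_L^{-m}\,dx.$$
Letting $r\downarrow0$ and using (3), we obtain
$$\mu_L(K)\le\mu_L(K')\le a(K',L').$$
Likewise $\mu_K(L)\le\mu_K(L')\le a(L',K')$. The inequality now follows from Theorem 3.1.

If equality holds and $n\ge3$, then $K'=B(c,\alpha)$ and $L'=B(c,\beta)$ by Theorem 4.1, and $\mu_L(K'\setminus K)=0$. By (3), $F_L(x)=\rho+\beta$ on $K'$, where $\rho:=\|x-c\|$. So in the interior of $K'$ the measure $S(B)\mu_L$ has the positive density
$$\frac{m\beta}{\rho(\rho+\beta)^{m+1}}.$$
Since $K$ is closed, it follows that $K=K'$. In the same way $L=L'$.

Conversely, for concentric balls of radii $\alpha$ and $\beta$, integration of this density gives $\mu_L(K)=(\alpha/(\alpha+\beta))^m$ and $\mu_K(L)=(\beta/(\alpha+\beta))^m$. □

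**Remark 5.2.** Taking $K=L=C$ gives the bound $\mu_C(C)\le2^{1-n}$ mentioned in the Introduction.
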